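# A short proof of the null limits of difference-based independence tests in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the regression model $Y=m(X)+\varepsilon$, independence of $\varepsilon$ and $X$ can be tested by differencing the responses at neighboring covariate values. Einmahl and Van Keilegom (2003) found the null limit distributions of the resulting Kolmogorov-Smirnov, Cramér-von Mises and Anderson-Darling statistics. They assumed that $X$ is supported on a bounded interval with density bounded away from zero, that $m$ has a bounded derivative, and that $\varepsilon$ has a bounded density. We give a short proof of their theorem under the same assumptions. The Anderson-Darling statistic, which is the hard case, is handled by one second-moment inequality for ranks. Weighted empirical process theory and strong approximations are not needed.

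*AMS subject classifications.* Primary: 62G10, 62G20, 62G30; secondary: 60F17, 62G08.

*Key words and phrases.* Anderson-Darling statistic, nonparametric regression, ranks, test for independence, weak convergence.

## 1 Introduction

Suppose that a response $Y$ depends on a real covariate $X$ through

$$Y=m(X)+\varepsilon, \tag{1.1}$$

with $m$ unknown, and that we wish to test

$$H_0:\ \varepsilon \text{ and } X \text{ are independent.} \tag{1.2}$$

Einmahl and Van Keilegom (2003), henceforth EVK, proposed to sort the data by $X$, take differences of successive responses, and apply three classical independence statistics to the covariates and these differences. Their Theorem 2.1 gives the limit laws under $H_0$, and it is this theorem that we prove anew. The tests appeared in journal form in Einmahl and Van Keilegom (2008); our references are to the 2003 report. That report also studies tests based on estimated residuals, which we do not treat. For other tests of (1.2), see Neumeyer (2009) and Dhar et al. (2018).

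The difficulty lies in the Anderson-Darling statistic. After transformation to the unit square it has weight $1/w$, where

$$w(u,v)=u(1-u)v(1-v).$$

This weight is not integrable. In the statistic it is also evaluated at empirical distribution functions of differences that are dependent and, given the covariates, not identically distributed. EVK cut a neighborhood of the boundary into several regions, some depending on the sample. To control these they use weighted empirical processes, ratio theorems, the Komlós-Major-Tusnády approximation, the law of the iterated logarithm, and oscillation bounds for the Wiener sheet. We know of no simpler treatment in the literature.

Our proof replaces all of this by one inequality. The statistics are functions of an array $B_n(u,v)$ of centered rank counts on a fixed grid, and on that grid the weight is deterministic. We show that

$$EB_n^2(u,v)\le K\min\{u(1-u),\,v(1-v)\}\le K\sqrt{w(u,v)}. \tag{1.3}$$

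The bound in $u$ comes from the Dvoretzky-Kiefer-Wolfowitz inequality. The bound in $v$ comes from the fact that two lower level sets of one sample are nested. Either bound alone misses what is needed by a factor $\log n$. Their geometric mean suffices, because $w^{-1/2}$ is integrable.

Several ingredients are borrowed. The bracketing of the differences, the separation of odd and even indices, and the Gaussian limit in Lemma A.2 are those of EVK. The cumulative sum form of the statistics is standard in change-point analysis (see, e.g., Csörgő and Horváth (1997)). Exchanging a sample quantile for a population quantile is a familiar device (see, e.g., Bahadur (1966)). The closest relative of (1.3) that we know is in Berghaus et al. (2017). They prove weak convergence of the empirical copula process of a stationary mixing sequence, weighted by powers of $\min\{u,v,1-u,1-v\}$, and point out its use for Anderson-Darling statistics. Their argument rests on oscillation bounds and weighted quantile processes, and we do not use it. Our contribution is the direct proof of (1.3) in the present setting, and its use in place of the boundary analysis.

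Section 2 contains the theorem and its proof. Two lemmas, and the classical facts on which they rest, are given in the Appendix.

## 2 The Rank Approach

Take $n+1$ independent copies of $(X,Y)$, with $n\ge2$, and assume $H_0$. Let $X_{(1)}<\dots<X_{(n+1)}$ be the ordered covariates, and let $Y_{[j]}$ and $\varepsilon_j$ be the response and the error belonging to $X_{(j)}$. Given the covariates, sorting is a fixed permutation. Hence the $\varepsilon_j$ are i.i.d. and independent of the covariates. For $j=1,\dots,n$ put

$$D_j=Y_{[j+1]}-Y_{[j]}=V_j+\delta_j,\qquad V_j=\varepsilon_{j+1}-\varepsilon_j,\qquad \delta_j=m(X_{(j+1)})-m(X_{(j)}).$$

The $V_j$ are stationary and 1-dependent. Define

$$F_n(x,y)=\frac1n\sum_{j=1}^n I(X_{(j)}\le x,\ D_j\le y),$$

with marginals $\hat F_X=F_n(\cdot,\infty)$ and $\hat G=F_n(\infty,\cdot)$, and let $\Delta_n(x,y)=\sqrt n\,\{F_n(x,y)-\hat F_X(x)\hat G(y)\}$. With the convention $0/0=0$, the statistics are

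$$
\begin{aligned}
T_{n,KS}&=\sup_{x,y}|\Delta_n(x,y)|,\\
T_{n,CM}&=\iint\Delta_n^2(x,y)\,d\hat F_X(x)\,d\hat G(y),\\
T_{n,AD}&=\iint\frac{\Delta_n^2(x,y)}{w(\hat F_X(x),\hat G(y))}\,d\hat F_X(x)\,d\hat G(y).
\end{aligned}
$$

Write $F_X$ and $G$ for the distribution functions of $X$ and $V_1$, and set $H(y_1,y_2)=P(V_1\le y_1,V_2\le y_2)$. Let $V_0$ be the continuous centered Gaussian process with

$$
\begin{aligned}
EV_0(x_1,y_1)V_0(x_2,y_2)={}&\{F_X(x_1\wedge x_2)-F_X(x_1)F_X(x_2)\}\\
&\times\{G(y_1\wedge y_2)+H(y_1,y_2)+H(y_2,y_1)-3G(y_1)G(y_2)\}.
\end{aligned}\tag{2.1}
$$

We impose the conditions of EVK on $m$ and on the densities $f_X$ and $f_\varepsilon$:

$$\text{the support } D_X \text{ of } X \text{ is a bounded interval, and } c:=\inf_{D_X}f_X>0; \tag{2.2}$$

$$m \text{ is differentiable, and } \sup_{D_X}|m'|<\infty; \tag{2.3}$$

$$C:=\sup_{\mathbb R} f_\varepsilon<\infty. \tag{2.4}$$

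**Theorem 2.1** (EVK) *If $H_0$ and (2.2)-(2.4) hold, then, as $n\to\infty$,*

$$T_{n,KS}\xrightarrow{d}\sup_{x\in D_X,\ y\in\mathbb R}|V_0(x,y)|, \tag{2.5}$$

$$T_{n,CM}\xrightarrow{d}\iint V_0^2(x,y)\,dF_X(x)\,dG(y), \tag{2.6}$$

$$T_{n,AD}\xrightarrow{d}\iint\frac{V_0^2(x,y)}{w(F_X(x),G(y))}\,dF_X(x)\,dG(y). \tag{2.7}$$

**Remark 2.1** The proof also covers the second differences $Y_{[j+2]}-2Y_{[j+1]}+Y_{[j]}$ of Remark 2.1 in EVK, based on $n+2$ observations. Then $V_j=\varepsilon_{j+2}-2\varepsilon_{j+1}+\varepsilon_j$ is 2-dependent, and the second factor in (2.1) becomes $\sum_{i=1}^5\mathrm{Cov}(I(V_3\le y_1),I(V_i\le y_2))$. In the proof one doubles $L$, uses residue classes modulo 3 in place of odd and even indices, replaces 3 by 5 in the variance bounds, and deletes two indices per block in Lemma A.2.

**Proof of Theorem 2.1** We first bound the $\delta_j$. Let $\ell$ be the length of $D_X$ and $L=\ell\sup_{D_X}|m'|$. Divide $D_X$ into $N=\lceil n^{3/4}\rceil$ intervals of equal length. The probability that one of them contains no covariate is at most $Ne^{-c\ell n/N}\to0$. Outside this event all spacings are at most $2\ell/N$, so the mean value theorem gives

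$$\sum_{j=1}^n|\delta_j|\le L,\qquad \max_{j\le n}|\delta_j|\le\eta:=2Ln^{-3/4}. \tag{2.8}$$

On the exceptional event we redefine all $\delta_j$ to be 0, which does not affect limit distributions. From now on (2.8) holds surely, and the $\delta_j$ are still functions of the covariates.

Next we pass to ranks. Almost surely the $D_j$ are distinct, since for $i<j$ the difference $D_j-D_i$ is $\varepsilon_{j+1}$ plus a term independent of $\varepsilon_{j+1}$. Let $D_{(1)}<\dots<D_{(n)}$ be their ordered values. On the grid $\Lambda_n=\{1/n,\dots,(n-1)/n\}^2$ define

$$B_n\Big(\frac kn,\frac rn\Big)=\Delta_n(X_{(k)},D_{(r)})=\frac1{\sqrt n}\Big(\#\{j\le k:D_j\le D_{(r)}\}-\frac{kr}n\Big).$$

The step function $\Delta_n$ vanishes wherever $\hat F_X$ or $\hat G$ equals 0 or 1. Therefore

$$T_{n,KS}=\max_{\Lambda_n}|B_n|,\qquad T_{n,CM}=\frac1{n^2}\sum_{\Lambda_n}B_n^2,\qquad T_{n,AD}=\frac1{n^2}\sum_{\Lambda_n}\frac{B_n^2}{w}.$$

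By Lemma A.2, an extension of $B_n$ to $[0,1]^2$ converges weakly to a continuous process $B$, where $B(F_X(x),G(y))$ is a version of $V_0$ and $EB^2\le3w$. Since $F_X$ and $G$ are continuous, the limits in (2.5)-(2.7) are distributed as $\sup|B|$, $\iint B^2$ and $\iint B^2/w$, with integrals taken over the unit square.

If $b_n\to b$ uniformly on $[0,1]^2$, and $b$ and $\phi$ are continuous, then

$$\max_{\Lambda_n}|b_n|\to\sup|b|,\qquad \frac1{n^2}\sum_{\Lambda_n}b_n^2\phi\to\iint b^2\phi .$$

The extended continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 1.11.1) thus yields (2.5) and (2.6). For each $a>0$ it also yields

$$T_n(a):=\frac1{n^2}\sum_{\Lambda_n}\frac{B_n^2}{w+a}\ \xrightarrow{d}\ T(a):=\iint\frac{B^2}{w+a}. \tag{2.9}$$

It remains to remove $a$. As $a\downarrow0$, $T(a)$ increases to $\iint B^2/w$, whose mean is at most 3. Moreover,

$$0\le\frac1w-\frac1{w+a}\le\frac1w\min\Big(1,\frac aw\Big)\le a^{1/4}w^{-5/4}.$$

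Lemma A.1 gives $EB_n^2\le Kw^{1/2}$ on $\Lambda_n$, with $K$ independent of $n$. Hence

$$E|T_{n,AD}-T_n(a)|\le Ka^{1/4}\,\frac1{n^2}\sum_{\Lambda_n}w^{-3/4}=Ka^{1/4}\bigg(\frac1n\sum_{k=1}^{n-1}\Big\{\frac kn\Big(1-\frac kn\Big)\Big\}^{-3/4}\bigg)^2 .$$

The last factor is bounded in $n$, because $u(1-u)\ge\frac12\min(u,1-u)$ and $n^{-1}\sum_{k\le n}(k/n)^{-3/4}\le4$. So $T_n(a)$ approximates $T_{n,AD}$ in mean, uniformly in $n$, as $a\downarrow0$. Together with (2.9), this proves (2.7) (Billingsley (1999), Theorem 3.2). □

## Appendix

Apart from general weak convergence theory, we use three classical facts.

**(C1)** *The Dvoretzky-Kiefer-Wolfowitz inequality* (Massart (1990)). If $\xi_1,\dots,\xi_s$ are i.i.d. with distribution function $G$, then $M=\sup_y|\sum_{i\le s}\{I(\xi_i\le y)-G(y)\}|$ satisfies $P(M>t)\le2e^{-2t^2/s}$ for $t>0$. Integrating gives $EM^2\le s$.

**(C2)** *The sequential Donsker theorem* (van der Vaart and Wellner (1996), Theorem 2.12.1). If the $\xi_i$ are i.i.d. uniform on $[0,1]$, then $n^{-1/2}\sum_{i\le nu}\{I(\xi_i\le v)-v\}$ converges weakly in $\ell^\infty([0,1]^2)$ to a process with continuous paths. In particular it is asymptotically equicontinuous.

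**(C3)** *The central limit theorem under finite dependence* (Hoeffding and Robbins (1948)). For a bounded, centered, stationary, $q$-dependent sequence of random vectors, $s^{-1/2}$ times the sum of $s$ consecutive terms is asymptotically centered normal. The limiting covariance is the sum of the autocovariances at lags $-q,\dots,q$.

Throughout we assume $H_0$, (2.2)-(2.4) and the normalization (2.8). The letter $K$ denotes constants that depend only on $C$ and $L$, and $\|\cdot\|_2$ is the $L^2(P)$ norm. For $J\subset[n]=\{1,\dots,n\}$ let

$$W_J(y)=\sum_{j\in J}\{I(D_j\le y)-G(y)\},\qquad W_J^0(y)=\sum_{j\in J}\{I(V_j\le y)-G(y)\}.$$

For $(u,v)=(k/n,r/n)\in\Lambda_n$ we have $\sqrt n\,B_n(u,v)=S_k(D_{(r)})$, where

$$S_k(y)=\sum_{j=1}^n\{I(j\le k)-u\}\,I(D_j\le y)=(1-u)W_{[k]}(y)-uW_{[n]\setminus[k]}(y). \tag{A.1}$$

The density of $V_1$ is a convolution with $f_\varepsilon$, so $G$ is Lipschitz with constant $C$. Since $|D_j-V_j|\le\eta$, it follows that for all $y$

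$$W_J^0(y-\eta)-C|J|\eta\ \le\ W_J(y)\ \le\ W_J^0(y+\eta)+C|J|\eta. \tag{A.2}$$

The $V_j$ with odd index are i.i.d., and so are those with even index. Apply (C1) to these two parts of $J$, and then use (A.2) with $|J|\eta\le2L\sqrt{|J|}$. This gives

$$\Big\|\sup_y|W_J(y)|\Big\|_2\le K\sqrt{|J|}. \tag{A.3}$$

**Lemma A.1** *For all $n\ge2$ and $(u,v)\in\Lambda_n$,*

$$EB_n^2(u,v)\le K\min\{u(1-u),\,v(1-v)\}\le K\sqrt{w(u,v)}.$$

**Proof** Let $u=k/n$ and $v=r/n$. By (A.1) and (A.3),

$$\|S_k(D_{(r)})\|_2\le K\big\{(1-u)\sqrt{nu}+u\sqrt{n(1-u)}\big\}\le2K\sqrt{nu(1-u)},$$

which is the bound in $u$.

For the bound in $v$, fix a number $t$ with $G(t)=v$. The sets $\{j:D_j\le D_{(r)}\}$ and $\{j:D_j\le t\}$ have $r$ and $r+W_{[n]}(t)$ elements. One of them contains the other, so they differ in exactly $|W_{[n]}(t)|$ indices. The coefficients in (A.1) have modulus at most 1, whence

$$|S_k(D_{(r)})|\le|S_k(t)|+|W_{[n]}(t)|\le|W_{[k]}(t)|+|W_{[n]\setminus[k]}(t)|+|W_{[n]}(t)|. \tag{A.4}$$

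Given the covariates, the indicators $I(D_j\le t)$ are 1-dependent with means $p_j=G(t-\delta_j)$, and $\sum_j|p_j-v|\le CL$ by (2.8). For any $J$, the conditional mean of $W_J(t)$ therefore has modulus at most $CL$. Its conditional variance is at most

$$3\sum_{j\in J}p_j(1-p_j)\le3nv(1-v)+3CL.$$

Since $nv(1-v)\ge\frac12$, we get $EW_J^2(t)\le Knv(1-v)$, and (A.4) gives the bound in $v$. Finally, the minimum of two nonnegative numbers is at most their geometric mean. □

**Lemma A.2** *The array $B_n$ has an extension to $[0,1]^2$ that converges weakly in $\ell^\infty([0,1]^2)$ to a centered Gaussian process $B$ with continuous paths. The process $B(F_X(x),G(y))$ has covariance (2.1), and $EB^2\le3w$.*

**Proof** The variables $U_j=G(V_j)$ are uniform on $[0,1]$. Almost surely, $I(V_j\le y)=I(U_j\le G(y))$ for all $j$ and $y$, since otherwise some $U_j$ would equal one of the countably many values that $G$ takes on its intervals of constancy. Put

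$$Z_n(u,v)=\frac1{\sqrt n}\sum_{j\le nu}\{I(U_j\le v)-v\},\qquad\text{so that}\qquad W^0_{[k]}(y)=\sqrt n\,Z_n\Big(\frac kn,G(y)\Big).$$

The even and odd indices contribute to $Z_n$ two processes of the form (C2), at times $u/2$ and $u/2+1/(2n)$. Hence $Z_n$ is asymptotically equicontinuous.

For the finite-dimensional distributions at times $0<u_1<\dots<u_p\le1$, cut $[n]$ into blocks at $nu_1,\dots,nu_p$ and delete the first index of each block. This changes $Z_n$ by $O(n^{-1/2})$ and makes the blocks independent, and (C3) applies to each block. Together with equicontinuity, this shows that $Z_n$ converges weakly to a continuous centered Gaussian process $Z$ (van der Vaart and Wellner (1996), Section 1.5). Its covariance is $(u_1\wedge u_2)\Gamma(v_1,v_2)$, where

$$\Gamma(v_1,v_2)=\sum_{i=1}^3\mathrm{Cov}\big(I(U_2\le v_1),I(U_i\le v_2)\big).$$

Set $B(u,v)=Z(u,v)-uZ(1,v)$. This process has covariance $(u_1\wedge u_2-u_1u_2)\Gamma(v_1,v_2)$. Substituting $u_i=F_X(x_i)$ and $v_i=G(y_i)$ gives (2.1), and the Cauchy-Schwarz inequality gives $EB^2\le3w$.

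We now compare $B_n$ with $Z_n$. Since $W_{[n]}(D_{(r)})=r-nG(D_{(r)})$, (A.3) shows that

$$\rho_n:=\max_{r\le n}|G(D_{(r)})-r/n|\xrightarrow{P}0.$$

Both numbers $G(D_{(r)}\pm\eta)$ lie within $\rho_n+C\eta$ of $r/n$. Let $\omega_n$ be the modulus of continuity of $Z_n$. Then (A.2), applied at $y=D_{(r)}$, gives

$$\max_{1\le k,r\le n}\Big|\frac{W_{[k]}(D_{(r)})}{\sqrt n}-Z_n\Big(\frac kn,\frac rn\Big)\Big|\le\omega_n(\rho_n+C\eta)+C\sqrt n\,\eta\xrightarrow{P}0.$$

By (A.1), $S_k=W_{[k]}-uW_{[n]}$. Hence $B_n(u,v)=Z_n(u,v)-uZ_n(1,v)+o_P(1)$ uniformly on $\Lambda_n$. Defining $B_n(u,v)=Z_n(u,v)-uZ_n(1,v)$ off the grid gives the required extension. □

## References

Bahadur, R.R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.*, **37**, 577-580.

Berghaus, B., Bücher, A. and Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, **23**, 743-772. arXiv:1411.5888.

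Billingsley, P. (1999). *Convergence of probability measures*, 2nd ed. Wiley, New York.

Csörgő, M. and Horváth, L. (1997). *Limit theorems in change-point analysis.* Wiley, Chichester.

Dhar, S.S., Bergsma, W. and Dassios, A. (2018). Testing independence of covariates and errors in nonparametric regression. *Scand. J. Statist.*, **45**, 421-443.

Einmahl, J.H.J. and Van Keilegom, I. (2003). Goodness-of-fit tests in nonparametric regression. Technical Report 0341, IAP Statistics Network.

Einmahl, J.H.J. and Van Keilegom, I. (2008). Tests for independence in nonparametric regression. *Statist. Sinica*, **18**, 601-615.

Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. *Duke Math. J.*, **15**, 773-780.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, **18**, 1269-1283.

Neumeyer, N. (2009). Testing independence in nonparametric regression. *J. Multivariate Anal.*, **100**, 1551-1566.

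van der Vaart, A.W. and Wellner, J.A. (1996). *Weak convergence and empirical processes.* Springer-Verlag, New York.
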